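\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Dimension growth rates for isotropic martingales]{Dimension growth rates in the Central Limit Theorem for isotropic martingales: a transition at the sixth moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider sums of $n$ martingale differences in $\R^d$ with identity conditional covariance, whose coordinates have $p$-th moments bounded by a sufficiently large constant, where $p>2$. We ask how fast $d$ may grow if the Central Limit Theorem (CLT) is to hold uniformly over this class. For half spaces and for Euclidean balls the necessary and sufficient condition is $d=o(n^{1-2/p})$. For Borel convex sets it is $d=o(n^{2(p-2)/(3p-2)})$ when $p<6$, and $d=o(n^{1/2})$ when $p>6$. At $p=6$ we find the threshold up to a factor $\log n$. Thus the rates $n^{2/7}$ of Bentkus and $n^{2/5}$ of Fang and Koike, which are now known not to be optimal for independent summands, are the exact thresholds for these martingales under third and fourth moments. In particular, the martingale version of a conjecture of Choudhury and Das is true.
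\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

When the dimension $d$ grows with the sample size $n$, the validity of the Central Limit Theorem (CLT) depends on the sets over which probabilities are compared and on the moments of the summands. For independent summands this dependence is now well understood. Many sums, such as those arising from adaptively collected data, are only martingales. In fixed dimension this costs little, since Lyapunov's condition and the stability of the conditional covariances still give the CLT. This leads to the following question.
\begin{center}
``\textit{Does the martingale CLT tolerate the same growth of the dimension\\ as the CLT for independent summands?}''
\end{center}

Let $X_1,\dots,X_n$ be martingale differences in $\R^d$ with respect to a filtration $(\F_i)$. Their law may depend on $n$ and $d$. Write $\E_{i-1}$ for expectation given $\F_{i-1}$, and put
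\[
V_i=\E_{i-1}X_iX_i^\top,\qquad T_n=n^{-1/2}\sum_{i=1}^nX_i .
\]
We call the sequence \emph{isotropic} if $V_i=I_d$ almost surely for every $i$. We consider three collections of subsets of $\R^d$:
\begin{enumerate}[label=(\roman*)]
\item $\A^{hs}$, the closed half spaces;
\item $\A^{ball}$, the closed Euclidean balls, with arbitrary centers;
\item $\A^{con}$, the Borel convex sets.
\end{enumerate}
With $Z\sim N(0,I_d)$, the error of the CLT over a collection $\A$ is
\[
\rho_{n,\A}=\sup_{A\in\A}\big|\Pp(T_n\in A)-\Pp(Z\in A)\big| .
\]

For iid isotropic summands, Bentkus \cite{Be} proved that $\rho_{n,\A^{con}}\le Cd^{1/4}\E\|X_1\|^3/\sqrt n$; see also Rai\v c \cite{Ra}. Fang and Koike \cite{FK} obtained the bound $Cd^{1/4}(\E\|X_1\|^4/n)^{1/2}$, up to a logarithm. If the coordinates have bounded third or fourth moments, these bounds allow $d=o(n^{2/7})$ and $d=o(n^{2/5})$ respectively. The factor $d^{1/4}$ is the largest Gaussian surface area of a convex set (Ball \cite{Ba}, Nazarov \cite{Na}). Choudhury and Das \cite{CD} asked which growth rates are necessary. Under bounded fourth moments they showed that $d=o(\sqrt n)$ is necessary for half spaces and for balls. For convex sets they obtained the necessity of $d=o(n^{2/5})$ when the coordinate fourth moments are allowed to be of order $d^3$, and they conjectured that bounded fourth moments would give the same conclusion. Soon afterwards Ling \cite{Li} removed the factor $d^{1/4}$ from the bound of Bentkus, and Zhilova \cite{Zh} found the worst-case error for iid sums under moments of any order $p\ge3$. By her results, the threshold for convex sets under bounded coordinate moments is $d=o(n^{\min\{1-2/p,\,1/2\}})$. The conjecture is therefore false for independent summands.

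Less is known for martingales. Gaussian approximations in growing dimension are given in \cite{BO,CMU}, and rectangles are treated in \cite{SS}. The closest result for convex sets is due to Wu \cite{Wu}. If $\sum_iV_i=nI_d$ and $\E_{i-1}[\|X_i\|X_iX_i^\top]\le bV_i$, he proves that $\rho_{n,\A^{con}}\le Cb\,d^{5/4}\log^3(en)/\sqrt n$. His covariance assumption is weaker than isotropy, and his bound is nearly optimal in $n$. Since necessarily $b\ge\sqrt d$, however, it does not reach beyond $d=n^{2/7}$, even for bounded coordinates.

In this paper we determine the thresholds for isotropic martingales. Fix $p>2$, and let $M\ge M_p$, where $M_p$ is a sufficiently large constant depending only on $p$. Let $\rho^*_{n,\A}$ be the supremum of $\rho_{n,\A}$ over all isotropic martingale differences with $\max_{i,j}\E|X_{ij}|^p\le M$. For fixed $M$ we prove that $\rho^*_{n,\A}\to0$ if and only if the following condition holds.
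\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cc}
 & $2<p<6$ & $p>6$\\ \hline
half spaces, balls & $d=o(n^{1-2/p})$ & $d=o(n^{1-2/p})$\\
convex sets & $d=o(n^{2(p-2)/(3p-2)})$ & $d=o(n^{1/2})$
\end{tabular}
\end{center}
At $p=6$ the first row is unchanged. For convex sets at $p=6$ we show that $d=o(\sqrt n)$ is necessary and that $d\log(ed)=o(\sqrt n)$ is sufficient. For $p=4$ the three thresholds are $n^{1/2}$, $n^{1/2}$ and $n^{2/5}$, which is the picture proposed in \cite{CD}. For $p=3$ the threshold for convex sets is $n^{2/7}$. Compared with iid sums, martingale dependence lowers the threshold for convex sets when $3\le p<6$, and leaves it unchanged when $p>6$.

The theorems below also allow $M$ to depend on $n$. They are stated in terms of
\begin{equation}\label{eq:ell}
\ell=\frac{\beta^{1/(p-2)}}{\sqrt n},\qquad\text{where }\beta=Md^{p/2}.
\end{equation}
By Jensen's inequality, $\E\|X_i\|^p\le\beta$ throughout the class.

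Sections \ref{sec:hs} and \ref{sec:ball} treat half spaces and balls, by short arguments based on \cite{CD} and on the scalar martingale CLT. The main work is in Section \ref{sec:con}, on convex sets. Section \ref{sec:dis} discusses the assumptions and what remains open.

We write $\xi_i=X_i/\sqrt n$ and $S_k=\sum_{i\le k}\xi_i$, so that $S_n=T_n$. The vector $G\sim N(0,I_d)$ is independent of everything else, and $\gamma$ is its law. We use $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Inequalities between symmetric matrices refer to the positive semidefinite order. The constants $c,C>0$ may change from line to line. They depend only on $p$ and, from Theorem \ref{thm:upper} on, on the constant $B$ appearing there.

\section{Half Spaces}\label{sec:hs}

A half space involves only one projection of $T_n$, and $\ell^{p-2}$ bounds the Lyapunov ratio of every projection. This gives the right condition.

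\begin{theorem}\label{thm:hs}
Let $p>2$ and $M\ge M_p$. Then $\rho^*_{n,\A^{hs}}\ge c\min\{1,\ell\}$. Moreover, $\rho^*_{n,\A^{hs}}\to0$ if and only if $\ell\to0$.
\end{theorem}

\begin{proof}
We use a symmetric version of the construction in \cite[Theorem 2.1]{CD}. For $u\in\{\pm d^{-1/2}\}^d$ and $a\ge1$, let
\begin{equation}\label{eq:rare}
X^{u,a}=\chi u+(I_d-uu^\top)G,
\end{equation}
where $\chi$ takes each of the values $\pm a$ with probability $1/(2a^2)$ and is zero otherwise. This vector is symmetric and has covariance $I_d$. Each of its coordinates has $p$-th absolute moment at most
\begin{equation}\label{eq:raremom}
2^{p-1}\big(a^{p-2}d^{-p/2}+\E|G_1|^p\big).
\end{equation}
We require $M_p\ge2^p\,\E|G_1|^p$ and choose
\begin{equation}\label{eq:a}
a=(2^{-p}Md^{p/2})^{1/(p-2)}=c\,\ell\sqrt n .
\end{equation}
Then $a\ge\sqrt d$, and \eqref{eq:raremom} is at most $M$. For iid copies of $X^{u,a}$, the projection $\langle T_n,u\rangle$ never lies in $(0,a/\sqrt n)$. Hence $2\rho_{n,\A^{hs}}\ge\Phi(a/\sqrt n)-1/2$, which is the lower bound.

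Conversely, let $\ell\to0$. For each $n$ take any sequence in the class and any unit vector $u$. The martingale differences $\langle\xi_i,u\rangle$ have conditional variances summing to one, and $\sum_i\E|\langle\xi_i,u\rangle|^p\le\ell^{p-2}\to0$. By the martingale CLT \cite[Chapter 3]{HH} and P\'olya's theorem, the distribution function of $\langle T_n,u\rangle$ converges uniformly to $\Phi$. Since the choices were arbitrary, $\rho^*_{n,\A^{hs}}\to0$.
\end{proof}

\section{Euclidean Balls}\label{sec:ball}

Half spaces are limits of balls, and this gives $\rho_{n,\A^{hs}}\le\rho_{n,\A^{ball}}$ for every random vector $T_n$; see the proof of \cite[Theorem 3.1]{CD}. We show that balls impose no further restriction.

\begin{theorem}\label{thm:ball}
Let $p>2$ and $M\ge M_p$. Then $\rho^*_{n,\A^{ball}}\to0$ if and only if $\ell\to0$.
\end{theorem}

\begin{proof}
Necessity follows from Theorem \ref{thm:hs}. Let $\ell\to0$. Along subsequences on which $d$ is bounded, Theorem \ref{thm:upper} below applies, so assume that $d\to\infty$. For each $n$ take any sequence in the class and any center $x\in\R^d$. Then
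\begin{equation}\label{eq:square}
\|S_k-x\|^2=\|x\|^2+\frac{kd}n+2\sum_{i\le k}\langle S_{i-1}-x,\xi_i\rangle+Q_k,
\end{equation}
where $Q_k=\sum_{i\le k}(\|\xi_i\|^2-d/n)$. We have
\[
\sum_i\E\big[\|\xi_i\|^4;\|\xi_i\|\le\ell\big]\le\ell^2d,\qquad \sum_i\E\big[\|\xi_i\|^2;\|\xi_i\|>\ell\big]\le1 .
\]
Splitting the martingale $Q_k$ accordingly gives $\E|Q_k|\le\ell\sqrt d+2=o(\sqrt d)$. Using \eqref{eq:square} with $x=0$, we obtain $\E\big|\|S_k\|^2-kd/n\big|\le C\sqrt d$ for all $k$. Also $\E|\langle x,S_k\rangle|\le\|x\|$.

Put $v^2=4\|x\|^2+2d$ and $\zeta_i=2\langle S_{i-1}-x,\xi_i\rangle/v$. By these estimates,
\[
\sum_i\E_{i-1}\zeta_i^2=\frac4{nv^2}\sum_i\|S_{i-1}-x\|^2\to1\quad\text{in }L^1 .
\]
By Doob's inequality, $\max_k\|S_k-x\|/v$ is bounded in probability. Hence $\sum_i\E_{i-1}|\zeta_i|^p\to0$ in probability. The martingale CLT shows that $(\|T_n-x\|^2-\|x\|^2-d)/v$ converges in law to $N(0,1)$. The same holds for $Z$, because standard Gaussian summands belong to the class. P\'olya's theorem gives uniformity in the radius.
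\end{proof}

\section{Convex sets}\label{sec:con}

For iid summands and $p\ge3$, the worst-case error over convex sets is governed by $d^{\max\{0,\,1/2-1/(p-2)\}}\ell$; see \cite[Theorem 1.3]{Zh}. For martingales the exponent becomes
\[
\kappa=\max\Big\{\frac14,\ \frac12-\frac1{p-2}\Big\},
\]
and the two entries coincide at $p=6$.

\begin{theorem}\label{thm:con}
Let $p>2$ and $M\ge M_p$. If $p\neq6$, then $\rho^*_{n,\A^{con}}\to0$ if and only if $d^\kappa\ell\to0$. If $p=6$, then $d^{1/4}\ell\to0$ is necessary and $d^{1/4}\ell\log(ed)\to0$ is sufficient.
\end{theorem}

For $p=3$ and $p=4$, the quantity $d^\kappa\ell$ equals $d^{1/4}\beta/\sqrt n$ and $d^{1/4}(\beta/n)^{1/2}$. These are the bounds of Bentkus and, without the logarithm, of Fang and Koike. Theorem \ref{thm:con} follows from the next two theorems, the second being used with $B=1$ and $\eta=0$.

\begin{theorem}\label{thm:lower}
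Let $p>2$ and $M\ge M_p$.
\begin{enumerate}[label=(\alph*)]
\item For all $n$ and $d$ we have $\rho^*_{n,\A^{con}}\ge c\min\{1,d^{1/4}\ell\}$. The example can be chosen conditionally symmetric, with $\E_{i-1}|X_{ij}|^p\le M$ almost surely.
\item If $\rho^*_{n,\A^{con}}\to0$, then $d^{1/2-1/(p-2)}\ell\to0$.
\end{enumerate}
\end{theorem}

The upper bound needs only moments of the norm, and it allows the conditional covariances to fluctuate.

\begin{theorem}\label{thm:upper}
Let $p>2$, $B\ge1$ and $\beta\ge d^{p/2}$. Let $X_1,\dots,X_n$ be martingale differences with $B^{-1}I_d\le V_i\le BI_d$ almost surely and $\E\|X_i\|^p\le\beta$. Put $\ell=\beta^{1/(p-2)}/\sqrt n$, $\alpha=\min\{1/2,p-2\}$, and
\[
\Delta=\begin{cases}d^\kappa\ell,&p\ne6,\\ d^{1/4}\ell\log(ed),&p=6,\end{cases}\qquad D_k=\frac1n\sum_{i\le k}(I_d-V_i).
\]
Then, for every $\eta\ge0$,
\[
\rho_{n,\A^{con}}\le C(\Delta+\eta)^{\alpha/4}+\Pp\Big(\max_{k\le n}\|D_k\|_{op}>\eta/\sqrt d\Big).
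\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sub:lower}

For (a) we join two constructions that are used separately in \cite{CD}. One is the vector \eqref{eq:rare}. The other is Nazarov's random polytope \cite{Na}, in the form with normals in $\{\pm d^{-1/2}\}^d$ taken from \cite{Be}. Shortly before the end, the martingale finds a nearby facet and directs its rare jumps along the normal of that facet. With high probability no jump occurs, and so the facet is not crossed.

If $d<256$ or $n<\sqrt d$, then (a) follows from Theorem \ref{thm:hs}, because $\ell\ge\sqrt{d/n}$. Otherwise take $a$ from \eqref{eq:a} and put
\[
R=d^{1/4},\quad m=\big\lfloor\min\{a^2/20,\,n/\sqrt d\}\big\rfloor,\quad t=\frac mn,\quad N=\big\lfloor10^{-4}/\bar\Phi(R)\big\rfloor .
\]
Then $m,N\ge1$, $t\le R^{-2}\le1/16$, and $R\sqrt t\ge c\min\{1,d^{1/4}\ell\}$. For $z_1,\dots,z_N\in\{\pm d^{-1/2}\}^d$, let
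\[
K=\{y:\langle y,z_k\rangle\le R\text{ for all }k\}.
\]

Let the first $n-m$ summands be independent standard Gaussian vectors, and put $x=S_{n-m}\sim N(0,(1-t)I_d)$. Define the events
\[
I_k=\{R-\sqrt t\le\langle x,z_k\rangle\le R\},\qquad J_k=I_k\setminus\bigcup_{l\ne k}I_l .
\]
On $J_k$, the last $m$ summands are independent copies of $X^{z_k,a}$. If no $J_k$ occurs, they are independent standard Gaussian vectors. This sequence is isotropic and has the properties stated in (a).

We can couple $T_n$ with $Z=x+\sqrt t\,G$ so that $T_n=Z$ outside $\bigcup_kJ_k$, while on $J_k$
\[
T_n=Y_k+Wz_k,\qquad Y_k=x+\sqrt t\,(I_d-z_kz_k^\top)G .
\]
Here $W$ is independent of $(x,G)$, and $\Pp(W=0)\ge1-m/a^2\ge0.95$. On $I_k$ we have $\langle Y_k,z_k\rangle\le R$, whereas $\langle Z,z_k\rangle\le R$ has conditional probability at most $\Phi(1)<0.85$ given $x$. Therefore
\begin{equation}\label{eq:gain}
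\Pp(T_n\in K)-\Pp(Z\in K)\ge\sum_k\Big(0.95\Big[\Pp(I_k)-\sum_{l\ne k}\pi_{kl}\Big]-0.85\,\Pp(I_k)\Big),
\end{equation}
where $\pi_{kl}=\Pp(I_k\cap I_l)+\Pp(I_k,\langle Y_k,z_l\rangle>R)$.

Let $\theta=\langle z_k,z_l\rangle$. Given $\langle x,z_k\rangle=s\in[R-\sqrt t,R]$, both $\langle x,z_l\rangle$ and $\langle Y_k,z_l\rangle$ are normal, with mean $\theta s$ and variance at most one. Hence each of them is at least $R-1/R$ with conditional probability at most
\[
2\bar\Phi(R-1/R-|\theta|R)\le2e^{2+2R^2|\theta|}\,\bar\Phi(R).
\]
The last step uses $\phi/\bar\Phi\le2R$ on $(-\infty,R]$.

Now choose $z_1,\dots,z_N$ independently and uniformly. Then $\theta$ is an average of $d$ independent signs, so $\E e^{2R^2|\theta|}\le2e^{2R^4/d}=2e^2$. The probability $\Pp(I_k)$ does not depend on $k$ or on the normals. Thus the average of $\sum_{l\ne k}\pi_{kl}$ is at most $8e^4N\bar\Phi(R)\Pp(I_1)\le0.044\,\Pp(I_1)$. It follows that, for some choice of the normals, the right side of \eqref{eq:gain} is at least $0.05N\,\Pp(I_1)$.

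Since $R^2t\le1$, the density of $\langle x,z_1\rangle$ is at least $\phi(R)/e\ge R\bar\Phi(R)/e$ on $[0,R]$. Hence
\begin{equation}\label{eq:lowerfinal}
\Pp(T_n\in K)-\Pp(Z\in K)\ge cR\sqrt t ,
\end{equation}
which proves (a).

Part (b) is an effect of skewness that already occurs for iid summands \cite[Theorem 1.4]{Zh}. We give a short proof under our coordinate condition. Suppose that
\[
d^{1/2-1/(p-2)}\ell=M^{1/(p-2)}d/\sqrt n\ge c_1>0
\]
along a subsequence. By Theorem \ref{thm:hs} we may assume that $d\to\infty$. Fix $b>0$, and let $Y$ have iid coordinates, each a standardized Poisson variable with parameter $\mu=d/(b^2n)$. Let $O$ be an orthogonal matrix with entries bounded by $\sqrt{2/d}$, for instance the discrete cosine matrix. Take the $X_i$ to be iid copies of $OY$. Since $\E|Y_1|^p\le C(1+\mu^{1-p/2})$, Rosenthal's inequality gives
\[
\E|X_{1j}|^p\le C\big(1+(d\mu)^{1-p/2}\big)\le C\big(1+M(b/c_1)^{p-2}\big)\le M,
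\]
provided $M_p\ge2C$ and $b$ is small.

The coordinates $W_j$ of $O^\top T_n$ are iid standardized Poisson variables with parameter $d/b^2$. For fixed $s$ they satisfy
\[
\log\E e^{sW_1}=\frac{s^2}2+\frac{bs^3}{6\sqrt d}+O(1/d).
\]
By Lyapunov's CLT, the probability that $T_n$ lies in the convex set $\{y:\sum_j\exp((O^\top y)_j)\le d\sqrt e\}$ tends to $\Phi(-b/(6\sqrt{e-1}))$. The Gaussian measure of this set tends to $1/2$. This proves (b). \hfill$\square$

\subsection{Preparations for Theorem \ref{thm:upper}}

The proof has two steps. We first prove a CLT for $T_n$ plus a Gaussian noise of size about $d^{-1/4}$ in each coordinate. This uses Lindeberg's method with the remaining covariance, as in Bolthausen \cite{Bo}. The third-order term cannot be estimated by its size alone when $p>4$. We absorb most of it by slowly changing two parameters of the test function. In the second step we remove the noise. Its norm is about $d^{1/4}$, far more than the boundary of a convex set tolerates, so this step has to use convexity and the last summands of the martingale.

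For a closed convex set $K$ and $s>0$, let $K^s=\{x:\dist(x,K)\le s\}$, and let $K_s$ be the set of centers of closed balls of radius $s$ contained in $K$. Both sets are closed and convex. We use the consequence
\begin{equation}\label{eq:ball}
\gamma(K^s\setminus K_s)\le Cd^{1/4}s
\end{equation}
of Ball's theorem \cite{Ba}; see \cite[Proposition 1.1 and Theorem 1.2]{Ra}. We write $P_\Gamma f(x)=\E f(x+\Gamma^{1/2}G)$, and $\partial_\xi$ for the derivative along $\xi$.

Put
\[
\eps=(\Delta+\eta)^{1/4},\qquad\sigma=\eps d^{-1/4}.
\]
We may assume that $\eps$ is smaller than a constant depending on $p$ and $B$, since otherwise the theorem is trivial.

The first index $k$ with $\|D_k\|_{op}>\eta/\sqrt d$ is predictable. From this index on, replace the summands by independent standard Gaussian vectors. This changes $T_n$ only on the event appearing in the theorem. The new summands satisfy the same bounds on $V_i$, and $\E\|X_i\|^p\le C\beta$. It therefore suffices to prove that $\rho_{n,\A^{con}}\le C\eps^\alpha$ when
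\begin{equation}\label{eq:D}
\|D_k\|_{op}\le\sigma^2/4\quad\text{for all }k .
\end{equation}

Since $\beta\ge d^{p/2}$, we have $\eps^4\ge\Delta\ge d/\sqrt n$. Consequently
\begin{equation}\label{eq:nsigma}
n\sigma^2\ge\eps^{-6}d^{3/2}.
\end{equation}
If $p>6$, then $n\E\|\xi_i\|^p\le Cd(\Delta/\sqrt d)^{p-2}$ and $n\E\|\xi_i\|^2\le Bd$. By H\"older's inequality the first bound holds with any exponent between $2$ and $p$ in place of $p$. So we may replace $p$ by $8$ if $p>8$. With $q=\min\{p,6\}$, we obtain in all cases
\begin{equation}\label{eq:M1}
n\E\|\xi_i\|^q\le C(\eps^3\sigma)^{q-2}.
\end{equation}
In addition,
\begin{equation}\label{eq:M2}
n\E\|\xi_i\|^p\le\begin{cases}C\eps^{12}\sigma^4/\log^4(ed),&p=6,\\ C\eps^{2p}\sigma^{2(p-4)},&6<p\le8.\end{cases}
\end{equation}

\subsection{The CLT after smoothing}

The first lemma splits a Taylor remainder into a part controlled by the Hessian and a part controlled in $L^2$. The $L^2$ estimate is in the spirit of \cite{Bon,FK}.

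\begin{lemma}\label{lem:step}
Let $f:\R^d\to[0,1]$ have a Lipschitz gradient, and suppose that $-Q\le\nabla^2f\le Q$ almost everywhere, where $Q$ is a bounded measurable matrix function. Let $\Gamma$ be positive definite and $F=P_\Gamma f$. Let $\xi$ be a centered random vector, put $\zeta=\Gamma^{-1/2}\xi$ and $y=\|\zeta\|$, and assume that $\E\zeta\zeta^\top\le vI_d$. Then, for every $x$ and $0<\lambda\le1$,
\begin{multline*}
\Big|\E F(x+\xi)-F(x)-\tfrac12\E\,\partial_\xi^2F(x)\Big|\le\frac\lambda6\,\E\big[\xi^\top P_\Gamma Q(x)\,\xi\big]\\
+3\,\E[y^2;y>1]+C\sqrt v\,\Big(\E\big[y^6+y^4\min\{1,y/\lambda\}^4;\,y\le1\big]\Big)^{1/2}.
\end{multline*}
\end{lemma}

\begin{proof}
Fix $\xi\ne0$ for the moment. Put $\omega=\zeta/y$, $W=\langle G,\omega\rangle$ and $\tilde f=f(x+\Gamma^{1/2}G)$, and let $H_j$ be the monic Hermite polynomials. Then $F(x+\xi)=\E_G[\tilde fe^{yW-y^2/2}]$ and $\partial_\xi^jF(x)=y^j\,\E_G[\tilde fH_j(W)]$. Hence the second-order Taylor remainder is
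\[
\mathrm{Rem}(\xi)=\E_G\Big[\tilde f\sum_{j\ge3}\frac{y^j}{j!}H_j(W)\Big].
\]
If $y>1$, then directly from its definition $|\mathrm{Rem}(\xi)|\le1+y+y^2\le3y^2$.

Let $y\le1$. The terms with $j\ge4$ have a sum of $L^2$ norm at most $y^4$. To treat $j=3$, put $\mathsf D\psi(s)=s\psi(s)-\psi'(s)$. Gaussian integration by parts gives
\[
\E_G\big[(\partial_\xi^2f)(x+\Gamma^{1/2}G)\,\psi(W)\big]=y^2\,\E_G\big[\tilde f\,\mathsf D^2\psi(W)\big]
\]
for smooth $\psi$ whose derivatives grow at most polynomially. Also $\mathsf D^2H_1=H_3$. Put $\theta=y/\lambda$. If $\theta\le1$, let $\psi(s)=s-\theta^{-1}\sin(\theta s)$, so that $ys=\lambda\sin(\theta s)+y\psi(s)$. Then
\[
y^3\,\E_G[\tilde fH_3(W)]=\lambda\,\E_G\big[(\partial_\xi^2f)(x+\Gamma^{1/2}G)\sin(\theta W)\big]+y^3\,\E_G\big[\tilde f\,\mathsf D^2\psi(W)\big].
\]
The first term on the right is at most $\lambda\,\xi^\top P_\Gamma Q(x)\xi$ in absolute value. Since $|\psi^{(j)}(s)|\le\theta^2|s|^{3-j}$ for $j=0,1,2$, we have $\|\mathsf D^2\psi(W)\|_2\le C\theta^2$. If $\theta>1$, we leave the term $j=3$ unchanged. In both cases
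\[
\big|\mathrm{Rem}(\xi)-\E_G[\tilde f\,k_\xi(W)]\big|\le\frac\lambda6\,\xi^\top P_\Gamma Q(x)\,\xi ,
\]
where $k_\xi(W)$ has mean zero and
\begin{equation}\label{eq:k}
\|k_\xi(W)\|_2\le C\big(y^4+y^3\min\{1,y/\lambda\}^2\big).
\end{equation}

Put $k_\xi=0$ if $y>1$ or $y=0$, and expand $k_\xi=\sum_{j\ge1}a_j(\xi)H_j/\sqrt{j!}$. For unit vectors $\omega,\omega'$, the expectation of $H_j(\langle G,\omega\rangle)H_l(\langle G,\omega'\rangle)$ is $j!\langle\omega,\omega'\rangle^j$ if $j=l$, and zero otherwise. Since $0\le\tilde f\le1$, the Cauchy--Schwarz inequality in $G$ gives
\[
\big|\E_\xi\E_G[\tilde f\,k_\xi(W)]\big|^2\le\sum_{j\ge1}\big\|\E[a_j(\xi)\,\omega^{\otimes j}]\big\|^2 .
\]
For a scalar random variable $U$ we have $\|\E[\zeta U]\|^2\le v\,\E U^2$. Apply this to each coordinate of $a_j(\xi)\omega^{\otimes(j-1)}/y$. The right side above is then at most $v\,\E[y^{-2}\sum_ja_j(\xi)^2]$, and \eqref{eq:k} completes the proof.
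\end{proof}

As in \cite{Be}, our test functions are built from the distance to the set. For a nonempty closed convex set $K$ and $r>0$, put
\[
\varphi=\tfrac12\dist(\cdot,K)^2,\qquad u_r=u_r^K=e^{-\varphi/r}.
\]
The function $\varphi$ is convex, its gradient is $1$-Lipschitz, and $\|\nabla\varphi\|^2=2\varphi$. Hence, almost everywhere,
\[
\nabla^2u_r=Q_r^+-Q_r^-,\qquad Q_r^+=r^{-2}u_r\nabla\varphi\nabla\varphi^\top,\qquad Q_r^-=r^{-1}u_r\nabla^2\varphi .
\]
Both matrices are bounded and positive semidefinite, and $\partial_ru_r=\frac12\tr Q_r^+$. With $Q_r=Q_r^++Q_r^-$ we therefore have $-Q_r\le\nabla^2u_r\le Q_r$ and
\begin{equation}\label{eq:key}
2\partial_ru_r-\tfrac12\tr\nabla^2u_r=\tfrac12\tr Q_r .
\end{equation}
Thus increasing $r$ while decreasing the Gaussian variance produces exactly the kind of term that appears first in Lemma \ref{lem:step}. The identity $\partial_ru_r=\frac12\tr Q_r^+$ and the sign of $Q_r^-$ are what make this possible.

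\begin{lemma}\label{lem:smooth}
Let $k$ be an integer with $0\le n-k\le113Bn\sigma^2$, and put $Y_k=S_k+(\sigma^2I_d+D_k)^{1/2}G$. For every nonempty closed convex set $K$,
\[
\big|\E u^K_{\sigma^2}(Y_k)-\gamma(K)\big|\le C\eps^\alpha .
\]
\end{lemma}

\begin{proof}
\emph{Choice of parameters.} For $0\le i\le k$ let $t_i=\sigma^2+(k-i)/n$, and put $L=\log(e/\sigma^2)$. The points $t_i$ lie in $[\sigma^2,2]$ and have spacing $1/n\le\sigma^2$. So, for each fixed $b>0$,
\begin{equation}\label{eq:sums}
\sum_i\frac{(\sigma^2/t_i)^b+t_i^b}{nt_i}\le C_b,\qquad\sum_i\frac1{nt_i}\le CL .
\end{equation}
Define
\[
w(t)=\begin{cases}(\sigma^2/t)^{(6-p)/8},&p<6,\\ 1/L,&p=6,\\ t^{(p-6)/16},&6<p\le8,\end{cases}
\qquad\lambda_i=c_0\frac{\sigma^2w(t_i)}{t_i},\qquad\Lambda_i=\frac Bn\sum_{j=i+1}^k\lambda_j .
\]
By \eqref{eq:sums} we can fix $c_0>0$, depending only on $p$ and $B$, so that $\lambda_i\le1$ and $\Lambda_0\le\sigma^2/4$. For either choice of sign, put
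\[
\Gamma_i=(t_i\mp\Lambda_i)I_d+D_i,\qquad r_i=\sigma^2\pm2\Lambda_i,\qquad U_i=P_{\Gamma_i}u_{r_i}.
\]
The matrix $\Gamma_i$ is $\F_{i-1}$-measurable for $i\ge1$, and $\Gamma_0$ is deterministic. By \eqref{eq:D}, $\Gamma_i\ge(t_i/2)I_d$. Also $\sigma^2/2\le r_i\le3\sigma^2/2$. For both signs, $\E U_k(S_k)=\E u_{\sigma^2}(Y_k)$.

\emph{Changing the parameters.} We have
\[
E:=\Gamma_{i-1}-\Gamma_i=\frac{V_i\mp B\lambda_iI_d}n,\qquad r_{i-1}-r_i=\pm\frac{2B\lambda_i}n .
\]
Consider $P_\Gamma u_r$ along the segment from $(\Gamma_i,r_i)$ to $(\Gamma_{i-1},r_{i-1})$. Differentiation in $\Gamma$ in the direction $E$ acts as $\frac12\langle E,\nabla^2\rangle$. For bounded $f$ and $j=1,2$, the $L^2$ bound for Hermite tensors gives
\[
|\langle E,\nabla^2\rangle^jP_\Gamma f|\le\sqrt{(2j)!}\,\|\Gamma^{-1/2}E\Gamma^{-1/2}\|_{HS}^j\|f\|_\infty\le C\Big(\frac{\sqrt d}{nt_i}\Big)^j\|f\|_\infty .
\]
Moreover $|\partial_r^ju_r|\le Cr^{-j}$, and $|r_{i-1}-r_i|/r\le C/(nt_i)$. So the second derivative along the segment is at most $Cd/(nt_i)^2$ in absolute value. Taylor's formula and \eqref{eq:key} give
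\begin{equation}\label{eq:time}
U_{i-1}=U_i+\frac1{2n}\langle V_i,\nabla^2U_i\rangle\pm\frac{B\lambda_i}{2n}\tr P_{\Gamma_i}Q_{r_i}+O\Big(\frac d{(nt_i)^2}\Big),
\end{equation}
uniformly on $\R^d$. By \eqref{eq:nsigma}, the errors sum to at most $Cd/(n\sigma^2)\le C\eps^6$.

\emph{Adding a summand.} Apply Lemma \ref{lem:step} conditionally on $\F_{i-1}$, with $F=U_i$, $x=S_{i-1}$, $\lambda=\lambda_i$ and $v=2B/(nt_i)$. Let $e_i$ be the sum of the last two terms in that lemma. The first term is at most $\frac{B\lambda_i}{6n}\tr P_{\Gamma_i}Q_{r_i}(S_{i-1})$, so it is dominated by the corresponding term of \eqref{eq:time}. Therefore
\[
\pm\big(\E_{i-1}U_i(S_i)-U_{i-1}(S_{i-1})\big)\le e_i+\frac{Cd}{(nt_i)^2}.
\]
Summing over $i$ gives
\begin{equation}\label{eq:tele}
\pm\big(\E u_{\sigma^2}(Y_k)-U_0(0)\big)\le\sum_i\E e_i+C\eps^6 .
\end{equation}

\emph{Summing the errors.} In Lemma \ref{lem:step} we have $y^2\le2\|\xi_i\|^2/t_i$. Both $y^2\mathbf 1_{y>1}$ and $y^6\mathbf 1_{y\le1}$ are at most $y^q$. The term $y^4\min\{1,y/\lambda_i\}^4\mathbf 1_{y\le1}$ is at most $y^q$ if $p\le4$, and at most $y^p\lambda_i^{4-p}$ if $4<p\le8$. By Jensen's inequality,
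\[
\E e_i\le\frac C{nt_i}\big(\mu_i+\sqrt{\mu_i}+\sqrt{\nu_i}\big).
\]
Here, by \eqref{eq:M1},
\[
\mu_i=n\E\|\xi_i\|^q\,t_i^{1-q/2}\le C\eps^{3(q-2)}(\sigma^2/t_i)^{(q-2)/2}.
\]
Further, $\nu_i=0$ if $p\le4$, and otherwise
\begin{equation}\label{eq:nu}
\nu_i=n\E\|\xi_i\|^p\,t_i^{1-p/2}\lambda_i^{4-p}=C\,n\E\|\xi_i\|^p\,\sigma^{-2(p-4)}\,t_i^{(p-6)/2}\,w(t_i)^{4-p}.
\end{equation}
Inserting \eqref{eq:M1}, \eqref{eq:M2} and the definition of $w$, we get
\[
\nu_i\le\begin{cases}C\eps^{3(p-2)}(\sigma^2/t_i)^{(6-p)/4},&4<p<6,\\ C\eps^{12}L^2/\log^4(ed),&p=6,\\ C\eps^{2p}\,t_i^{(p-6)/4},&6<p\le8.\end{cases}
\]
Now \eqref{eq:sums} and $L\le C\log(ed)/\eps$ give $\sum_i\E e_i\le C\eps^\alpha$.

\emph{The initial value.} We have $\Gamma_0=\tau I_d$ with $|\tau-1|\le C\sigma^2$. The total variation distance between $N(0,\tau I_d)$ and $\gamma$ is at most $C\sqrt d\,\sigma^2=C\eps^2$. By \eqref{eq:ball},
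\[
0\le\E u_{r_0}(Z)-\gamma(K)=\int_0^\infty\gamma(K^s\setminus K)\,\frac s{r_0}e^{-s^2/(2r_0)}\,ds\le Cd^{1/4}\sigma=C\eps .
\]
So $|U_0(0)-\gamma(K)|\le C\eps$ for both signs, and the lemma follows from \eqref{eq:tele}.
\end{proof}

\subsection{Removing the smoothing}

The next lemma says that the last summands of the martingale raise a convex function at least as much as the Gaussian noise does, up to an error of order $\sigma$. The error does not involve the norm $\sigma\sqrt d$ of the noise.

\begin{lemma}\label{lem:unsmooth}
Put $\bar\sigma=2\sigma$, $m=\lceil28Bn\bar\sigma^2\rceil$ and $k=n-m$. For every convex $1$-Lipschitz function $g$ on $\R^d$,
\[
\E\big(g(Y_k)-g(S_n)\big)_+\le C\sigma .
\]
\end{lemma}

\begin{proof}
Put $g_s=P_{s^2I_d}\,g$. Given $\F_n$, the noise in $Y_k$ has covariance at most $\bar\sigma^2I_d$. So $g(Y_k)$ has conditional mean at most $g_{\bar\sigma}(S_k)$, by convexity, and conditional variance at most $\bar\sigma^2$, by the Gaussian Poincar\'e inequality. Put $h=\bar\sigma/m$ and $s_i=(n-i)h$. By \eqref{eq:nsigma}, $m\ge d^{3/2}$, and
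\[
\E|g_h(S_{n-1})-g(S_n)|\le h\sqrt d+\sqrt{Bd/n}\le C\sigma .
\]
It therefore suffices to show that
\begin{equation}\label{eq:goal}
\E\big(g_{s_k}(S_k)-g_{s_{n-1}}(S_{n-1})\big)_+\le C\sigma .
\end{equation}

\emph{A bound on a line.} Fix $x$, a vector $\xi$ of length $a>0$, and $0<s\le\bar\sigma$. The function $z\mapsto g_s(x+z\xi/a)$ is the convolution of a convex $1$-Lipschitz function on $\R$ with $N(0,s^2)$. Its second derivative is therefore $J(z)/s$, where
\[
J(z)=\int\phi\Big(\frac{z-v}s\Big)\,\mu(dv)
\]
and $\mu$ is a positive measure of mass at most $2$. In particular $0\le J\le1$. Define
\[
\mathcal R=g_s(x+\xi)-g_s(x)-\partial_\xi g_s(x)\ge0,\qquad b=\frac s{28\bar\sigma}\,\partial_\xi^2g_s(x)=\frac{a^2J(0)}{28\bar\sigma}.
\]
Let $b'=b$ if $a\le\bar\sigma$ and $J(0)\ge e^{-\bar\sigma^2/a^2}$, and let $b'=0$ otherwise. We claim that
\begin{equation}\label{eq:line}
\mathcal R\ge2b',\qquad0\le b'\le\bar\sigma,\qquad0\le b-b'\le Ca^q\sigma^{1-q}.
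\end{equation}
The second assertion is clear. The third holds because $J(0)\le C(a/\bar\sigma)^{q-2}$ whenever $b'\ne b$.

For the first assertion, assume that $b'>0$. Let $\pi$ be the probability measure proportional to $e^{-v^2/(2s^2)}\mu(dv)$. Then $\int e^{v^2/(2s^2)}d\pi\le1/J(0)$, so Jensen's inequality gives
\[
\int\frac{v^2}{s^2}\,d\pi\le2\log\frac1{J(0)}\le\frac{2\bar\sigma^2}{a^2}.
\]
For $0\le z\le z_0:=as/\bar\sigma$, a second use of Jensen's inequality gives
\[
\frac{J(z)}{J(0)}=\int e^{zv/s^2-z^2/(2s^2)}\,d\pi\ge e^{-\sqrt2-1/2}\ge\frac17 .
\]
Since $z_0\le a$, it follows that
\[
\mathcal R=\frac1s\int_0^a(a-z)J(z)\,dz\ge\frac{az_0J(0)}{14s}=2b .
\]
This proves \eqref{eq:line}. If $\xi=0$, we put $\mathcal R=b=b'=0$.

\emph{Decreasing the smoothing.} We have $\partial_sg_s=s\tr\nabla^2g_s=\E\langle\nabla g(\cdot+sG),G\rangle$. Differentiating the Gaussian density gives
\[
\partial_s^2g_s=s^{-1}\,\E\big[\langle\nabla g(\cdot+sG),G\rangle(\|G\|^2-d-1)\big]\le2d/s .
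\]
Hence $g_{s+h}-g_s\le hs\tr\nabla^2g_s+h^2d/s$.

For $k<i<n$, let $b_i$ and $b_i'$ be the quantities above with $(x,\xi,s)=(S_{i-1},\xi_i,s_i)$. Since $V_i\ge B^{-1}I_d$ and $h\le1/(28Bn\bar\sigma)$,
\[
\E_{i-1}b_i\ge hs_i\tr\nabla^2g_{s_i}(S_{i-1}).
\]
Together with \eqref{eq:line}, this yields
\begin{multline*}
g_{s_{i-1}}(S_{i-1})-g_{s_i}(S_i)\le-\langle\nabla g_{s_i}(S_{i-1}),\xi_i\rangle+\big(\E_{i-1}b_i'-2b_i'\big)\\
+\E_{i-1}(b_i-b_i')+\frac{h^2d}{s_i}.
\end{multline*}

\emph{Summation.} We sum the four terms on the right over $k<i<n$, and use $m\le Cn\sigma^2$.

The first sum is a martingale with variance at most $Bm/n\le C\sigma^2$.

Let $\Xi$ be the second sum. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\E_{i-1}e^{-b_i'/\bar\sigma}\le\exp(-\E_{i-1}b_i'/(2\bar\sigma))$. Hence $\E e^{\Xi/(2\bar\sigma)}\le1$, and so $\E\,\Xi_+\le2\bar\sigma$.

The third sum is nonnegative. By \eqref{eq:line} and \eqref{eq:M1}, its mean is at most $Cm/(n\sigma)\le C\sigma$.

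The fourth sum is at most $\bar\sigma d(1+\log m)/m\le C\sigma$, because $m\ge d^{3/2}$.

These four bounds prove \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $A$ be a nonempty Borel convex set and let $K$ be its closure. Then $\operatorname{int}K\subset A\subset K$, and the three sets have the same Gaussian measure. Put $s=\sigma/\sqrt\eps$, so that $d^{1/4}s=\sqrt\eps$.

Apply Lemma \ref{lem:unsmooth} to $g=\dist(\cdot,K)$. By Markov's inequality, Lemma \ref{lem:smooth} and \eqref{eq:ball},
\[
\Pp(S_n\in K)\le\Pp(Y_k\in K^s)+\frac{C\sigma}s\le\E u_{\sigma^2}^{K^s}(Y_k)+C\sqrt\eps\le\gamma(K)+C\eps^\alpha .
\]

For the opposite inequality we may assume that $K_s$ is nonempty, since otherwise $\gamma(K)\le C\sqrt\eps$. If $x\notin\operatorname{int}K$, there is a unit vector $\omega$ with $\langle y,\omega\rangle\le\langle x,\omega\rangle$ for all $y\in K$. Then $\dist(x+z,K_s)\ge s+\langle z,\omega\rangle$ for every $z$. Thus, for every covariance matrix $\Gamma\le2\sigma^2I_d$,
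\[
P_\Gamma u^{K_s}_{\sigma^2}(x)\le\Pp\big(\langle\Gamma^{1/2}G,\omega\rangle<-s/2\big)+e^{-s^2/(8\sigma^2)}\le C\eps .
\]
Condition on $\F_n$, and use Lemma \ref{lem:smooth} with $k=n$. This gives
\[
\Pp(S_n\in\operatorname{int}K)\ge\E u^{K_s}_{\sigma^2}(Y_n)-C\eps\ge\gamma(K_s)-C\eps^\alpha\ge\gamma(K)-C\eps^\alpha .
\]
Hence $\rho_{n,\A^{con}}\le C\eps^\alpha$, as required. \hfill$\square$

\section{Discussions}\label{sec:dis}

The two terms in $\kappa$ have different sources. The term $1/4$ comes from the end of the martingale, when the remaining variance is of order $d^{-1/2}$ and a single facet of a polytope decides the outcome. Independent summands cannot know which facet this will be, whereas a martingale can use its whole moment allowance in that one direction. The term $1/2-1/(p-2)$ comes from skewness spread over all directions and all times, and it needs no dependence. In the upper bound this competition appears as the factor $t_i^{(p-6)/2}$ in \eqref{eq:nu}. Small remaining variances dominate when $p<6$, and large ones dominate when $p>6$.

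At $p=6$ all scales contribute to our bound, and we have not decided whether a logarithmic factor is really needed. We also do not claim that the exponent $\alpha/4$ in Theorem \ref{thm:upper} is optimal. The results identify when the error tends to zero, and not its exact rate.

The scale $d^{-1/2}$ in the covariance term of Theorem \ref{thm:upper} cannot be improved, since a ball distinguishes $N(0,(1+\eta/\sqrt d)I_d)$ from $N(0,I_d)$ for every fixed $\eta>0$. Some control of the individual matrices $V_i$ or of their partial sums is also needed. If only their total is prescribed, the threshold is strictly lower for every $p<8$.

\begin{proposition}\label{prop:general}
Let $p>2$, let $n$ be even, and let $d\ge\max\{256,\,n^{2(p-2)/(3p)}\}$. There are martingale differences with deterministic $V_i\le2I_d$, $\sum_iV_i=nI_d$ and $\max_{i,j}\E|X_{ij}|^p\le C$, such that $\rho_{n,\A^{con}}\ge c$.
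\end{proposition}

\begin{proof}
Repeat the construction of Section \ref{sub:lower} with $t=d^{-1/2}$ and $a^2=10n$. Let the first $n/2$ summands be $N(0,2(1-t)I_d)$, and put $x=S_{n/2}$. Let the last $n/2$ summands be copies of $\sqrt{2t}\,X^{z_k,a}$ on $J_k$, and $N(0,2tI_d)$ if no $J_k$ occurs. The same coupling is available, again with $\Pp(W=0)\ge0.95$. So \eqref{eq:lowerfinal} holds with $R\sqrt t=1$. By \eqref{eq:raremom}, the coordinate moments are at most $C(1+n^{(p-2)/2}d^{-3p/4})\le C$.
\end{proof}

Under fourth moments, the CLT over convex sets can therefore fail at $d\asymp n^{1/3}$ for such martingales. This compares with $n^{2/5}$ for isotropic martingales and $n^{1/2}$ for independent summands. We leave open whether $\min\{2(p-2)/(3p),\,1/2\}$ is the optimal exponent when $\sum_iV_i=nI_d$ is the only assumption on the covariances.

\end{document}
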